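# Cross-validated estimation of nonlinear prediction metrics without nuisance rate conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

To estimate a nonlinear measure of predictive performance by $K$-fold cross-validation, one must estimate nuisance parameters for each fitted model. The weak convergence theorem of Benkeser, Petersen and van der Laan (2020) fixes $K$ and assumes that these estimates are consistent and leave a negligible second-order remainder. We show that the remainder condition can fail for every training-sample estimator once the learner converges more slowly than $n^{-1/4}$. We then remove both assumptions for metrics that are continuously differentiable functions of expectations. A correction to nested cross-validation estimates the nuisance parameters of each model as if all $n$ observations had been held out, up to an explicit finite-sample error. Under a stability condition, we obtain asymptotic normality for any number of folds, including leave-one-out, and for each fitted model as well as for their average. A lower bound shows that no estimator permits this condition to be relaxed. We apply the method to the area under the ROC curve and to the sensitivity-constrained rate of negative prediction.

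**Keywords:** cross-validation; leave-one-out; nonlinear functionals; algorithmic stability; AUC; minimax lower bound

## 1 Introduction

A study that develops a prediction algorithm must often evaluate it on the same subjects. $K$-fold cross-validation (CV) makes this possible, and a large $K$ keeps the evaluated models close to the one that will be used. However, many metrics of clinical interest are nonlinear in the distribution of the data. Examples are the area under the receiver operating characteristic curve (AUC) and the sensitivity-constrained rate of negative prediction (SCRNP). For such metrics, errors made within small validation folds need not cancel on averaging.

Benkeser, Petersen and van der Laan (2020), hereafter BPL, addressed this problem by estimating nuisance parameters in the training sample and using the validation fold to correct bias. Their Theorem 1 gives a normal limit for fixed $K$. It assumes that the nuisance estimates are consistent and that a remainder is $o_p(n^{-1/2})$. These conditions are hard to check, because the nuisance parameters describe a model fitted to the very data used to estimate them. BPL also note that their analysis does not reach leave-one-out CV.

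For linear metrics, limit theorems with any number of folds are now available under stability conditions (Bayle et al., 2020; Austern and Zhou, 2025; Lei, 2025). Fava (2026) allows the correlation between folds to persist. O'Connell and Speiser (2026) treat linear and pairwise metrics, with limits centered at expected performance.

Less is known for general nonlinear metrics. With $K$ fixed, estimation within each validation fold requires no rate of convergence from the learner (LeDell et al., 2015; Fava, 2025). With $K$ growing, Velez (2026) shows, for a fixed parameter, that fold-wise estimation can be biased when $K$ is of order $n^{1/2}$. He shows that pooling the folds works for every $K$, given stability, two derivatives and an $o(n^{-1/4})$ nuisance rate. For prediction metrics, pooling also mixes the outputs of different models and so changes the target (Forman and Scholz, 2010).

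Here we propose an estimator for which accuracy of the nuisance estimates is proved rather than assumed. It extends the theorem of BPL in three ways.

1. No consistency or remainder condition is needed, and one continuous derivative of the metric suffices.
2. The number of folds may grow at any rate. Our conditions cover settings in which the fold-wise, pooled and nested one-step estimators all fail to be root-$n$ consistent.
3. The limit holds for each fitted model separately, with the variance that BPL obtain for the average of all $K$ models.

We also prove two lower bounds. One shows that our stability condition is sharp over all estimators. The other shows that the remainder condition of BPL conceals a rate condition on the learner.

The correction is a difference estimator, of the kind used in multilevel Monte Carlo (Giles, 2008). Its closest relative in model evaluation is the cram method (Jia et al., 2024), which evaluates differences between successive fits on data not yet used. Pan et al. (2025) use other splits to evaluate a single model by means of a mixed effects model. Our covariance calculation adapts the loss-stability arguments of Kumar et al. (2013) and Bayle et al. (2020). The new ingredient is an antisymmetric correction that gives all $K$ nuisance estimates a common full-sample error while leaving their average unchanged.

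## 2 Preliminaries

### 2.1 Notation and parameter of interest

We observe $n$ independent copies of $O=(X,Y)\sim P_0$, with empirical measure $P_n$, and write $Pf=\int f\,dP$. The performance of a prediction function $\psi$ is

$$\Phi_\psi(P_0)=\Gamma(P_0f_\psi). \tag{1}$$

Here $f_\psi$ is a known *feature*, mapping observations to a separable Hilbert space $\mathbb H$, and $\Gamma:\mathbb H\to\mathbb R$ is known. The nuisance parameter $P_0f_\psi$ may be a vector of moments, a confusion matrix, or a distribution function of predictions.

### 2.2 Cross-validation

Let $n=KN$ with $K\ge2$ and $N\ge1$. Split the indices into folds $B_1,\dots,B_K$ of size $N$, independently of the data, and let $P_{n,k}$ be the empirical measure of $B_k$.

Let $\psi_k$ be trained without $B_k$. For $l\ne k$, let $\psi_{kl}=\psi_{lk}$ be trained without $B_k\cup B_l$. One learner produces all the outer fits and one, usually the same, produces all the nested fits. Each fit may use its own independent random seed. We assume that the law of a fit does not depend on the order of its training data, which can always be arranged by shuffling.

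Write $f_k$ and $f_{kl}$ for the corresponding features, assumed jointly measurable and square integrable. Our targets are

$$\mu_k=P_0f_k,\qquad \phi_{0,k}=\Gamma(\mu_k),\qquad \phi_{0,\mathrm{cv}}=\frac1K\sum_{k=1}^K\phi_{0,k}.$$

Let $h_k=f_k-P_0f_k$ and $h_{kl}=f_{kl}-P_0f_{kl}$, and define the nonrandom function $\bar h(o)=\mathrm E\,h_{12}(o)$. The effect of deleting one fold is measured by

$$\delta_n^2=\mathrm E\,P_0\|h_1-h_{12}\|^2 .$$

### 2.3 Existing CV-based estimators

The fold-wise estimator is $K^{-1}\sum_k\Gamma(P_{n,k}f_k)$, and the pooled estimator is $\Gamma(K^{-1}\sum_kP_{n,k}f_k)$. The one-step estimator of BPL is

$$\frac1K\sum_k\big\{\Gamma(\tilde\mu_k)+\langle\nabla\Gamma(\tilde\mu_k),P_{n,k}f_k-\tilde\mu_k\rangle\big\},$$

where $\tilde\mu_k$ uses only the $k$-th training sample. For instance, nested CV with $K-1$ inner folds gives $\tilde\mu_k=(K-1)^{-1}\sum_{l\ne k}P_{n,l}f_{kl}$. The remainder is

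$$R_k=\Gamma(\tilde\mu_k)+\langle\nabla\Gamma(\tilde\mu_k),\mu_k-\tilde\mu_k\rangle-\Gamma(\mu_k).$$

Theorem 1 of BPL concerns fixed $K$ and a general pathwise differentiable metric. It assumes that:

- (i) the influence function is uniformly bounded;
- (ii) the estimated influence function is consistent in $L^2(P_0)$;
- (iii) $R_k=o_p(n^{-1/2})$ for each $k$;
- (iv) the influence function of the fitted model converges in $L^2(P_0)$, in probability, to a fixed $D^*$.

Then $n^{1/2}$ times the error of the one-step estimator converges to $N(0,P_0D^{*2})$. The same holds for their estimating equation and targeted variants.

## 3 Analysis of existing CV-based estimators

The fold-wise estimator applies $\Gamma$ to a quantity with sampling error of order $N^{-1/2}$. The other two reduce this error by borrowing from other fitted models, and so inherit the differences between those models. Both errors can matter at once.

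To see this, let $Y$ be Bernoulli$(1/2)$, $Z=2Y-1$, $K=N=n^{1/2}$ and $a=n^{-3/10}$. Let the learner predict the constant $(1-a\chi)/2$, where $\chi$ is the product of the $Z_i$ in its training sample. Take

$$f_\psi=2(Y-\psi)=Z+a\chi,\qquad \Gamma(x)=x+|x|^{3/2}\quad(|x|\le2),$$

with $\Gamma$ extended linearly. Then $\mu_k=a\chi_k$ and $\delta_n=0$. Up to a common sign, the $\chi_k$ are independent uniform signs, and so are the $\chi_{kl}$ for fixed $k$.

The error of the fold-wise estimator is

$$P_nZ+\frac1K\sum_k|P_{n,k}Z+a\chi_k|^{3/2}-a^{3/2}.$$

Since $a=o(N^{-1/2})$, this is of exact order $N^{-3/4}=n^{-3/8}$ in probability.

The pooled mean and $\max_k|\tilde\mu_k|$ are both $O_p(n^{-1/2})$. Also $\max_k|\Gamma'(\tilde\mu_k)-1|$ and $K^{-1}\sum_k|P_{n,k}f_k|$ are both $O_p(n^{-1/4})$. The pooled and nested one-step estimators therefore each have error

$$-a^{3/2}+O_p(n^{-1/2})=-\{1+o_p(1)\}\,n^{-9/20}.$$

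None of the three is root-$n$ consistent, although the metric is continuously differentiable and the learner converges uniformly.

## 4 Drift-corrected CV-based estimators

The average $P_{n,l}f_{kl}$ estimates the mean of $f_{kl}$, whereas we need the mean of $f_k$. Neither model has seen fold $k$, so the drift between them can be estimated by $P_{n,k}(f_k-f_{kl})$. This estimate has small variance when the models are close. Averaging $P_{n,k}f_k$ with the $K-1$ corrected nested estimates gives

$$\mu_{n,k}=P_{n,k}f_k+\frac1K\sum_{l\ne k}(P_{n,l}-P_{n,k})f_{kl}. \tag{2}$$

We propose the estimators

$$\phi_{n,k}=\Gamma(\mu_{n,k}),\qquad \phi_{n,\mathrm{dc}}=\frac1K\sum_k\phi_{n,k}.$$

If the feature does not depend on the training data, then $\mu_{n,k}=P_nf$ for every $k$. For any learner, the corrections in (2) cancel in pairs, so that

$$\frac1K\sum_k\mu_{n,k}=\frac1K\sum_kP_{n,k}f_k. \tag{3}$$

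Thus $\phi_{n,\mathrm{dc}}$ is ordinary CV when the metric is linear. In the example of Section 3, $\mu_{n,k}=\mu_k+P_nZ$ exactly.

In the following theorem, every object except the constant $L$ may depend on $n$, including $K$ and $P_0$.

**Theorem 1.** *(a) For every learner, every $K\ge2$, every $N\ge1$ and every $k$,*

$$\mathrm E\,\|\mu_{n,k}-\mu_k-P_n\bar h\|^2\le\frac{16K\delta_n^2}{n}. \tag{4}$$

*For the remaining parts, assume the following.*

- *(A1) The variables $\|\bar h(O)\|^2$ are uniformly integrable over $n$.*
- *(A2) $\Gamma$ is continuously differentiable with $\|\nabla\Gamma\|\le L$. There is a nonrandom $u$ with $\|u\|\le L$ such that, for every $T$, $\sup_{\|x\|\le Tn^{-1/2}}\|\nabla\Gamma(\mu_1+x)-u\|=o_p(1)$.*

*(b) If $K\delta_n^2=O(1)$, then*

$$\phi_{n,\mathrm{dc}}-\phi_{0,\mathrm{cv}}=\frac1K\sum_kP_{n,k}\langle u,h_k\rangle+o_p(n^{-1/2}).$$

*(c) If $K\delta_n^2\to0$, then with $D_n=\langle u,\bar h\rangle$,*

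$$\max_k\mathrm E\,|\phi_{n,k}-\phi_{0,k}-P_nD_n|=o(n^{-1/2}).$$

*If also $P_0D_n^2\to\sigma^2$, then $n^{1/2}(\phi_{n,\mathrm{dc}}-\phi_{0,\mathrm{cv}})$ and each $n^{1/2}(\phi_{n,k}-\phi_{0,k})$ converge in distribution to $N(0,\sigma^2)$. A consistent estimator of $\sigma^2$ is*

$$\sigma_n^2=\frac1K\sum_kP_{n,k}\langle\nabla\Gamma(\mu_{n,k}),f_k-\mu_{n,k}\rangle^2 .$$

The proof is in Appendix A. Uniformly bounded features satisfy (A1). For a fixed $\Gamma$ with bounded continuous gradient, (A2) holds if $\mu_1$ converges in probability to a constant, at any rate.

When $\sigma>0$, part (c) justifies the interval $\phi_{n,\mathrm{dc}}\pm z_{1-\alpha/2}\sigma_nn^{-1/2}$. It also justifies an interval of the same width for each $\phi_{0,k}$, whereas a single summand of the one-step estimator has $K$ times the variance. For fixed $K$, all $K$ errors agree up to $o_p(n^{-1/2})$. The interval therefore remains valid for a model selected from $\psi_1,\dots,\psi_K$ using the data.

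Part (b) does not require the fitted functions to converge. When $K\delta_n^2$ is bounded, it transfers to nonlinear metrics any limit theorem available for the linear metric $\langle u,f\rangle$, such as that of Fava (2026).

**Remark on earlier theorems.** If $\Gamma$ is linear, (3) shows that the nested features need not be computable. This gives two special cases.

First, assume BPL's (i)–(iv) for a general pathwise differentiable metric. Let $\Gamma$ be the identity, and let $f_k$ be their plug-in estimate plus their estimated influence function. Then $\phi_{n,\mathrm{dc}}$ is their one-step estimator and $\mu_k=\Phi_{\psi_k}(P_0)+R_k$. Take $f_{kl}=D^*$, and reset $h_k$ to $D^*$ on the event $P_0(h_k-D^*)^2>1$, whose probability vanishes. Then $\delta_n\to0$, and part (c) recovers their one-step result.

Second, for a deterministic learner, take $f_{kl}$ to be the conditional mean of $f_k$ given the data outside $B_k\cup B_l$. The Efron–Stein inequality gives $K\delta_n^2\le n\gamma_n/2$, where $\gamma_n$ is the loss stability of Bayle et al. (2020). Their rate $\gamma_n=o(1/n)$ thus implies ours.

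Inequality (4) also applies without differentiability. For any $L$-Lipschitz $\Gamma$,

$$\{\mathrm E(\phi_{n,\mathrm{dc}}-\phi_{0,\mathrm{cv}})^2\}^{1/2}\le \frac{L}{n^{1/2}}\Big\{(P_0\|\bar h\|^2)^{1/2}+4K^{1/2}\delta_n\Big\}. \tag{5}$$

The next theorem shows that the last term is unavoidable, and that the validation fold is needed in (2).

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $f_\psi=|Y-\psi(X)|$ and $a,\sigma\in(0,1/4]$. In each part below there are distributions $P_s$, under which $Y$ is Bernoulli$(1/2)$, and a deterministic, order-invariant learner whose predictions lie within $a$ of $1/2+\sigma$. In particular, $\delta_n\le2a$.*

*(a) For every $K\ge2$ and $N\ge1$, these can be chosen so that every estimator $T_n$ satisfies*

$$\sup_s\ \mathrm{pr}_s\Big\{\Big|T_n-\frac1K\sum_k\mu_k\Big|\ge ca(K/n)^{1/2}\Big\}\ge c .$$

*(b) For every sequence $a=a_n$, they can be chosen so that, for any estimators $\tilde\mu_1$ based on the first training sample, some fixed $P_s$ satisfies*

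$$\limsup_n\ \mathrm{pr}_s\{|\tilde\mu_1-\mu_1|\ge ca_n\}\ge c .$$

The proof is in Appendix B. Part (a) covers all estimators, including those that know the learner and refit it freely. Bounds for the CV estimator itself are studied by Nachum et al. (2026).

To see that our stability condition is sharp, let $K\to\infty$ and $a=\gamma K^{-1/2}$ for any $\gamma>0$. With $\Gamma$ the identity, (A1) and (A2) hold, $P_0D_n^2\to\sigma^2$, and $K\delta_n^2\le4\gamma^2$. If $\sigma$ is small relative to $\gamma$, part (a) rules out a $N(0,\sigma^2)$ limit along some sequence of distributions. Hence $K\delta_n^2\to0$ cannot be replaced by any positive bound on $K\delta_n^2$, whatever the estimator.

For part (b), take $\Gamma(\mu)=\mu^2$ on $[0,1]$, so that $R_1=-(\tilde\mu_1-\mu_1)^2$. Fix $K$ and let $a_n\to0$ no faster than $n^{-1/4}$. Then BPL's (i) and (iv) hold, but every choice of nuisance estimator violates (iii) at some $P_s$. Theorem 1(c) applies at every $P_s$.

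## 5 Examples

We now fix $P_0$ and take $Y\in\{0,1\}$, $g_0=P_0Y\in(0,1)$, $g_n=P_nY$ and predictions in $[0,1]$. AUC and SCRNP depend on distribution functions and are not directly covered by (A2), so we derive their limits from (4).

Let $\kappa$ be a twice continuously differentiable distribution function whose density is symmetric and supported on $[-1,1]$. Put

$$b=n^{-1/2},\qquad \kappa_b(t)=\kappa(t/b),\qquad m(d)=\min(d,d^2/b).$$

For $y=0,1$, let $H_{n,k,y}(t)$ be the estimator (2) for the feature $I(Y=y)\kappa_b\{t-\psi(X)\}$. The stability conditions (B2) and (C3) below both follow, under the accompanying assumptions, from

$$K\,m(\beta_n)\to0,\qquad \beta_n=\big\{\mathrm E\sup_x|\psi_1(x)-\psi_{12}(x)|^4\big\}^{1/4}. \tag{6}$$

For fixed $K$, this requires no rate. For leave-one-out CV, it requires $\beta_n=o(n^{-3/4})$.

For example, consider logistic regression with bounded covariates and a fixed ridge penalty on all coefficients. Let $\ell$ be the penalized loss, $\theta^*$ its population minimizer, and $K\ge3$. Strong convexity gives

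$$\|\theta_1-\theta_{12}\|\le CK^{-1}\|P_{n,2}\nabla\ell(\theta_{12})\|\le CK^{-1}\big\{\|(P_{n,2}-P_0)\nabla\ell(\theta_{12})\|+C\|\theta_{12}-\theta^*\|\big\}.$$

The two terms in braces are $O(N^{-1/2})$ and $O(n^{-1/2})$ in $L^4$. Thus $\beta_n=O\{(nK)^{-1/2}\}$, and (6) holds for every $3\le K\le n$.

### 5.1 Area under the receiver operating characteristic curve

Let $F_{\psi,y}$ be the distribution function of $\psi(X)$ given $Y=y$. Let $p_{\psi,y}$ be its density, assumed to exist, multiplied by $P_0(Y=y)$. The AUC is $\int F_{\psi,0}\,dF_{\psi,1}$, and we estimate it by

$$\phi_{n,k}=\frac1{g_n(1-g_n)}\int_{-1}^2H_{n,k,0}(t)H_{n,k,1}'(t)\,dt .$$

This is defined even if a fold contains no cases.

**Theorem 3.** *Assume the following.*

- *(B1) For some $\psi^*$ with $p_{\psi^*,y}\in L^2(\mathbb R)$, we have $P_0|\psi_1-\psi^*|=o_p(1)$ and $\mathrm E\int(p_{\psi_1,y}-p_{\psi^*,y})^2\to0$ for $y=0,1$.*
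- *(B2) $K\,\mathrm E\,P_0\,m(|\psi_1-\psi_{12}|)\to0$.*

*Then $\phi_{n,\mathrm{dc}}-\phi_{0,\mathrm{cv}}$ and each $\phi_{n,k}-\phi_{0,k}$ equal $P_nD^*+o_p(n^{-1/2})$. Here, with $\phi^*$ the AUC of $\psi^*$,*

$$D^*=\frac Y{g_0}\{F_{\psi^*,0}(\psi^*)-\phi^*\}+\frac{1-Y}{1-g_0}\{1-F_{\psi^*,1}(\psi^*)-\phi^*\}.$$

The proof is in Appendix C. The function $D^*$ is the efficient influence function given by LeDell et al. (2015).

### 5.2 Sensitivity-constrained rate of negative prediction

For $\rho\in(0,1)$, define

$$F_\psi(t)=P_0(\psi\le t),\qquad M_\psi(t)=P_0(Y=1,\psi\le t)-\rho g_0,\qquad c_\psi=\inf\{t:M_\psi(t)\ge0\}.$$

The SCRNP at sensitivity $1-\rho$ is $F_\psi(c_\psi)$.

The estimates $F_{n,k}=H_{n,k,0}+H_{n,k,1}$ and $M_{n,k}=H_{n,k,1}-\rho g_n$ need not be monotone. We invert them by rearrangement (Chernozhukov et al., 2010). With $q(G,s)=\int_0^1I\{G(t)<s\}\,dt$, set

$$\phi_{n,k}(z)=\int_0^1I\{q(F_{n,k},s)<q(M_{n,k},zb)\}\,ds,\qquad \phi_{n,k}=\phi_{n,k}(0).$$

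**Theorem 4.** *Assume that the following hold for some $\psi^*$ and $L\ge1$.*

- *(C1) Almost surely, $F_\psi$ is $L$-Lipschitz on $\mathbb R$ for $\psi\in\{\psi^*,\psi_1,\psi_{12}\}$. For $\psi\in\{\psi^*,\psi_1\}$, the interval $[c_\psi-1/L,c_\psi+1/L]$ lies in $[0,1]$ and $M_\psi'\ge1/L$ on it.*
- *(C2) $P_0|\psi_1-\psi^*|=o_p(1)$. For $G\in\{F,M\}$, the derivative $p_G=G_{\psi^*}'(c_{\psi^*})$ exists, and $\sup_{|v|\le Tb}|G_{\psi_1}'(c_{\psi_1}+v)-p_G|=o_p(1)$ for every $T$.*
- *(C3) $K\eta_n\to0$, where*

$$\eta_n=\mathrm E\sup_tP_0\{\kappa_b(t-\psi_1)-\kappa_b(t-\psi_{12})\}^2+m\big(\|c_{\psi_1}-c_{\psi_{12}}\|_{L^4}\big).$$

*Let $\lambda=p_F/p_M$, $I^*=I(\psi^*\le c_{\psi^*})$, $\phi^*=P_0I^*$ and $D^*=I^*-\phi^*-\lambda Y(I^*-\rho)$. Then for $z=0,1$,*

$$\max_k\mathrm E\,\big|\phi_{n,k}(z)-\phi_{0,k}-\lambda zb-P_nD^*\big|=o(n^{-1/2}).$$

The proof is in Appendix D. The function $D^*$ is the efficient influence function derived by BPL. Their remainder expansion uses continuously differentiable densities, whereas Theorem 4 needs no derivative of a density.

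The theorem also gives standard errors without bandwidth selection. The finite difference

$$\lambda_n=\frac{n^{1/2}}K\sum_k\{\phi_{n,k}(1)-\phi_{n,k}(0)\}$$

is consistent for $\lambda$. We may therefore substitute $(\phi_{n,\mathrm{dc}},\lambda_n,g_n)$ into

$$P_0D^{*2}=\phi^*(1-\phi^*)+(\lambda^2-2\lambda)g_0\rho(1-\rho).$$

### 5.3 Additional examples

Quantiles of absolute error are covered by Steps 1–3 of Appendix D, with $|Y-\psi(X)|$ in place of $\psi(X)$ and $M_\psi=F_\psi-\rho$.

Positive predictive value, the $F_1$ score and out-of-sample $R^2$ are ratios of means. If the possible means form a compact set on which the denominator is positive, $\Gamma$ extends from that set with a bounded continuous gradient, as (A2) requires.

Binned calibration error, $\sum_j|P_0\{(Y-\psi)I(\psi\in A_j)\}|$, is Lipschitz but not differentiable, and (5) applies. Even for a fixed, calibrated $\psi$, fold-wise estimation of this metric typically has error of order $(K/n)^{1/2}$. Ours is of order $n^{-1/2}$.

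## 6 Discussion

For metrics of the form (1), nonlinearity need not limit the number of folds. Once the drift between nested and outer fits is corrected, the error depends on $K$ through $K\delta_n^2$. Theorem 2 shows that this quantity already limits the estimation of linear metrics. That is a worst-case statement, and particular learners may do better.

Often the model of interest is $\psi_n$, trained on all the data. If $\mathrm E\|P_0f_{\psi_n}-\mu_1\|=o(n^{-1/2})$, the limit in Theorem 1(c) also holds with $\Phi_{\psi_n}(P_0)$ as the target. For the penalized logistic regression above, with features Lipschitz in the prediction, the same calculation bounds this expectation by $O\{(nK)^{-1/2}\}$. Any $K\to\infty$ then suffices.

The method requires $K(K+1)/2$ fits. Metrics that involve further nuisance functions, such as a censoring model, still need a condition on the bias from estimating those functions. We have not treated stratified folds, and we report no simulations.

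## Appendix A. Proof of Theorem 1

For a random function $h$, write $|||h|||^2=\mathrm E\,P_0\|h\|^2$. If $P_0h=0$ and $h$ is independent of fold $l$, then

$$\mathrm E\|P_{n,l}h\|^2=|||h|||^2/N. \tag{7}$$

Let $\mathrm E_j$ denote integration over fold $j$ alone.

*Part (a).* Let $j,k,l$ be distinct. Given the data outside these three folds, $h_{kl}$ and $h_{kj}$ are independent and identically distributed. Each is within $\delta_n$ of $h_k$ in $|||\cdot|||$. Integrating over fold $j$ alone leaves no more variance than integrating over both that fold and the seed. Therefore

$$|||h_{kl}-\mathrm E_jh_{kl}|||^2\le\tfrac12|||h_{kl}-h_{kj}|||^2\le2\delta_n^2. \tag{8}$$

The expected variance of $h_{kl}$ over its own seed is at most $\delta_n^2$, since $h_k$ does not depend on that seed. The Efron–Stein inequality bounds a variance by the sum of the expected variances over each independent input. Applying it coordinatewise to the $K-2$ folds and the seed gives

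$$|||h_{kl}-\bar h|||^2\le2K\delta_n^2,\qquad |||h_k-\bar h|||\le\{1+(2K)^{1/2}\}\delta_n. \tag{9}$$

Constants cancel in $P_{n,l}-P_{n,k}$. Hence

$$\mu_{n,k}-\mu_k-P_n\bar h=P_{n,k}e_k+\frac1K\sum_{l\ne k}U_l,$$

where

$$e_k=\frac1K\sum_{l\ne k}(h_k-h_{kl})+\frac1K(h_k-\bar h),\qquad U_l=P_{n,l}(h_{kl}-\bar h).$$

By (9), $|||e_k|||\le\{1+(2/K)^{1/2}\}\delta_n\le2\delta_n$. Since $e_k$ is centered and independent of fold $k$, (7) bounds the $L^2$ norm of $P_{n,k}e_k$ by $2\delta_nN^{-1/2}$.

Next, $\mathrm E_lU_l=0$, and $\mathrm E\|U_l\|^2\le2K\delta_n^2/N$. For $j\ne l$, the variable $\mathrm E_jU_l$ is orthogonal to both $U_j$ and $\mathrm E_lU_j$, because $\mathrm E_j$ annihilates these two. The same holds with $j$ and $l$ exchanged. Thus

$$\mathrm E\langle U_l,U_j\rangle=\mathrm E\langle U_l-\mathrm E_jU_l,\ U_j-\mathrm E_lU_j\rangle\le2\delta_n^2/N,$$

by Cauchy–Schwarz, (7) and (8). It follows that $\mathrm E\|\sum_{l\ne k}U_l\|^2\le4K^2\delta_n^2/N$. The total $L^2$ norm is at most $4\delta_nN^{-1/2}$, which is (4).

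*Part (b).* Put $\Delta_k=\mu_{n,k}-\mu_k$. By (4) and (A1), $n\,\mathrm E\|\Delta_k\|^2$ is bounded. Let

$$r_k=\Gamma(\mu_k+\Delta_k)-\Gamma(\mu_k)-\langle u,\Delta_k\rangle .$$

The mean value theorem and (A2) give $n^{1/2}r_k=o_p(1)$. Since $|r_k|\le2L\|\Delta_k\|$, the convergence also holds in $L^1$. The $r_k$ are identically distributed, so $\max_k\mathrm E|r_k|=o(n^{-1/2})$. Averaging over $k$ and using (3) proves (b).

*Part (c).* We have

$$\phi_{n,k}-\phi_{0,k}-P_nD_n=r_k+\langle u,\Delta_k-P_n\bar h\rangle,$$

so the expansion follows from (4). Assumption (A1) implies Lindeberg's condition for $D_n$, which gives the normal limits.

For the variance, put $u_k=\nabla\Gamma(\mu_{n,k})$. For $i\in B_k$, the difference between $\langle u_k,f_k(O_i)-\mu_{n,k}\rangle$ and $D_n(O_i)$ is bounded in absolute value by

$$L\|h_k(O_i)-\bar h(O_i)\|+L\|\Delta_k\|+\|u_k-u\|\,\|\bar h(O_i)\|.$$

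The first two terms vanish in $L^2$, by (9) and (4). So does the third, by (A1), because $\|u_k-u\|$ is bounded and $o_p(1)$. Hence $\sigma_n-(P_nD_n^2)^{1/2}=o_p(1)$. The weak law for uniformly integrable arrays completes the proof. ∎

## Appendix B. Proof of Theorem 2

The learner will select a covariate about which its training data are inconclusive. Related uses of posterior uncertainty appear in adaptive data analysis (Elder, 2016).

Fix $\theta\in(0,1]$ and $s\in\{-1,1\}^{\mathbb N}$. Under $P_s$, let $W^{(j)}\sim N(\theta s_j,1)$, $j\ge1$, be independent of one another and of $Y$. Set $X^{(j)}=(2Y-1)W^{(j)}$, so that $W$ is observable. On a training set $S$, the learner returns

$$\psi(x)=\tfrac12+\sigma+a\,\mathrm{sign}(x^{(J(S))}),\qquad J(S)=\min\Big\{j:\theta\Big|\sum_{i\in S}W_i^{(j)}\Big|\le1\Big\}.$$

The index is almost surely finite. Writing $J_k$ for the index chosen by $\psi_k$, we have

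$$f_k=\tfrac12-\sigma(2Y-1)-a\,\mathrm{sign}(W^{(J_k)}),\qquad \mu_k=\tfrac12-a\nu s_{J_k},$$

where $\nu=\mathrm{pr}\{|N(0,1)|\le\theta\}\ge\theta/3$.

Give the $s_j$ independent uniform priors. Given the observations in a set $S$, they remain independent, with log odds $2\theta\sum_{i\in S}W_i^{(j)}$.

*Part (a).* Take $\theta=N^{-1/2}$. Put $V_k^{(j)}=\theta\sum_{i\in B_k}W_i^{(j)}$, which is $N(s_j,1)$, and $V^{(j)}=\sum_kV_k^{(j)}$. Let $J$ be the index selected from the full sample.

For a single coordinate, consider the events $A=\{|V|\le1\}$ and $A_k=\{|V-V_k|\le1\}$. Let $\varphi$ be the standard normal density.

- Given $s$ and $V-V_k\in[-1,1]$, the event $A$ asks $V_k$ to lie in a subinterval of $[-2,2]$ of length two. Hence $\mathrm{pr}(A\mid A_k)\ge2\varphi(3)$.
- Given $V=x\in[-1,1]$, the variable $V-V_k$ is normal with mean $(1-1/K)x$ and variance $1-1/K$. Hence $\mathrm{pr}(A_k\mid A)\ge1/3$.

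Under the prior, the coordinates are independent and identically distributed. Considering the first coordinate at which $A\cup A_k$ occurs, we find

$$\mathrm{pr}(J_k=J)=\frac{\mathrm{pr}(A\cap A_k)}{\mathrm{pr}(A\cup A_k)}\ge c_1:=\Big\{3+\frac1{2\varphi(3)}\Big\}^{-1}.$$

The fraction $\pi$ of folds with $J_k=J$ therefore satisfies $\mathrm{pr}(\pi\ge c_1/2)\ge c_1/2$.

Now condition on the data and on all $s_j$ with $j\ne J$. The target has two possible values, at distance $2a\nu\pi$. Each has posterior probability at least $(1+e^2)^{-1}$, since $|V^{(J)}|\le1$. Every estimator therefore errs by at least $ac_1N^{-1/2}/6$ with probability at least $c_1/\{2(1+e^2)\}$ under the prior. The supremum over $s$ is no smaller.

*Part (b).* Take $\theta=1$, so that neither the family nor the prior depends on $n$. Given the first training sample, each value of $s_{J_1}$ has probability at least $(1+e^2)^{-1}$. Thus the prior mean of $\mathrm{pr}_s(|\tilde\mu_1-\mu_1|\ge a_n/3)$ is at least $(1+e^2)^{-1}$ for every $n$. The reverse Fatou lemma yields a fixed $s$ as claimed. ∎

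## Appendix C. Proof of Theorem 3

Write $\|\cdot\|_2$ for the norm of $L^2[-1,2]$. Let $\mathbb H$ consist of pairs of absolutely continuous functions on $[-1,2]$ with finite squared norm $\sum_y(\|G_y\|_2^2+b^2\|G_y'\|_2^2)$.

Suppose two predictions differ by $d$. The difference of their features, and $b$ times its derivative, are bounded by $C\min(1,d/b)$. Both vanish outside an interval of length $d+2b$. The squared distance in $\mathbb H$ is therefore at most $Cm(d)$, and (B2) gives $K\delta_n^2\to0$.

Fix $k$; all bounds are uniform in $k$ by symmetry. Let $H_y$ be the $P_0$-mean of the $y$-th component of $f_k$, and let $\Delta_y=H_{n,k,y}-H_y$. Let $h_y^*$ be the centered version of $t\mapsto I(Y=y,\psi^*\le t)$. The squared $L^2$ distance between this indicator and the corresponding feature of $\psi_k$ is at most $|\psi_k-\psi^*|+2b$. Hence (4), (9) and (B1) give

$$\mathrm E\|\Delta_y-P_nh_y^*\|_2^2=o(1/n),\qquad \mathrm E\|\Delta_y\|_2^2=O(1/n). \tag{10}$$

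The derivative of each feature has squared $L^2$ norm at most $C/b$. So (4) also gives

$$\mathrm E\|\Delta_y'\|_2^2\le\frac{32K\delta_n^2}{nb^2}+\frac{2C}{nb}=o(1). \tag{11}$$

At $t=2$ the features do not depend on the fit, so $\Delta_1(2)=g_n-g_0$. Integration by parts yields

$$\int H_{n,k,0}H_{n,k,1}'-\int H_0H_1'=\int\Delta_0H_1'-\int\Delta_1H_0'+(1-g_0)(g_n-g_0)+\int\Delta_0\Delta_1'.$$

By (10) and (11), the last term is $o(n^{-1/2})$ in $L^1$. Also $H_y'=p_{\psi_k,y}*\kappa_b'$, so (B1) implies $\mathrm E\|H_y'-p_{\psi^*,y}\|_2^2\to0$. In the first two integrals on the right, we may thus replace $\Delta_y$ by $P_nh_y^*$ and $H_y'$ by $p_{\psi^*,y}$, at a cost of $o(n^{-1/2})$ in $L^1$. The right side becomes

$$(P_n-P_0)\big[(1-Y)g_0\{1-F_{\psi^*,1}(\psi^*)\}+Y(1-g_0)F_{\psi^*,0}(\psi^*)\big]. \tag{12}$$

It remains to bound the smoothing bias. Let $\omega(s)=\int p_{\psi_k,0}(t+s)p_{\psi_k,1}(t)\,dt$, and let $\epsilon,\epsilon'$ be independent with law $\kappa$. Since $\epsilon'-\epsilon$ has mean zero,

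$$\int H_0H_1'-g_0(1-g_0)\phi_{0,k}=\mathrm E_{\epsilon,\epsilon'}\int_0^{b(\epsilon'-\epsilon)}\{\omega(s)-\omega(0)\}\,ds .$$

In absolute value this is at most

$$2b\,\|p_{\psi_k,1}\|_2\sup_{|s|\le2b}\|p_{\psi_k,0}(\cdot+s)-p_{\psi_k,0}\|_2 .$$

Its expectation is $o(b)$, by (B1) and continuity of translation in $L^2$.

All errors so far are $o(n^{-1/2})$ in $L^1$, so they may be averaged over $k$. Moreover, $\mathrm E|\phi_{0,k}-\phi^*|\to0$ by (B1). Combining (12) with the delta method for the common denominator $g_n(1-g_n)$ gives $P_nD^*$. ∎

## Appendix D. Proof of Theorem 4

Fix $k$, and abbreviate $c_k=c_{\psi_k}$, $c_{kl}=c_{\psi_{kl}}$ and $G_k=G_{\psi_k}$. Constants $C$ depend only on $L$ and $\kappa$, and $n$ is large.

If $F_\psi$ is $L$-Lipschitz and $\sup|\psi-\psi'|\le d$, then

$$P_0\{\kappa_b(t-\psi)-\kappa_b(t-\psi')\}^2\le C\min(1,d^2/b^2)(b+d)\le Cm(d). \tag{13}$$

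Since also $|c_\psi-c_{\psi'}|\le d$, this verifies that (6) implies (C3). By (C1) and monotonicity, for $G\in\{F,M\}$,

$$|G_k(c_k+v)-G_k(c_k)|\ge|v|/L^2\quad\text{whenever }c_k+v\in[0,1]. \tag{14}$$

The same holds for $\psi^*$. Conditions (C1) and (C2) give uniform convergence in probability of $G_k$ to $G_{\psi^*}$. Hence $c_k\to c_{\psi^*}$ and $\phi_{0,k}\to\phi^*$ in probability.

*Step 1: moving the threshold.* The threshold $c_k$ depends on the folds used to evaluate the nested fits, so we compare it with $c_{kl}$, which does not. Let $w$ be either $1$ or $Y$, fix $v\in\mathbb R$, and put $t_0=c_{kl}+v$. Define

$$\alpha_l(s)=(P_{n,l}-P_{n,k})\big[w\{\kappa_b(t_0+s-\psi_{kl})-\kappa_b(t_0-\psi_{kl})\}\big].$$

We claim that

$$\mathrm E\sup_{|s|\le r}\alpha_l(s)^2\le\frac{Cr}N\quad(r\ge b),\qquad \mathrm E\sup_{|s|\le b}\alpha_l'(s)^2\le\frac C{Nb}. \tag{15}$$

Condition on $\psi_{kl}$. For $|s|\le r$, the variable $\alpha_l(s)$ is a mixture of increments of the process

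$$t\mapsto(P_{n,l}-P_{n,k})\{wI(t_0-2r<\psi_{kl}\le t)\},\qquad |t-t_0|\le2r.$$

This window has probability at most $4Lr$. Symmetrize each fold and order its observations by prediction. Doob's inequality for the resulting Rademacher partial sums gives the first bound. For the second, the bounded density gives $\mathrm E\,\alpha_l'(0)^2\le C/(Nb)$ and $\mathrm E\,\alpha_l''(s)^2\le C/(Nb^3)$. Now use $\sup_{|s|\le b}|\alpha_l'|\le|\alpha_l'(0)|+\int_{-b}^b|\alpha_l''|$.

Summing the first bound over dyadic intervals shows that $A_r=\sup_{|s|\ge r}|\alpha_l(s)/s|$ has $L^2$ norm at most $C(Nr)^{-1/2}$ for $r\ge b$. Let $\beta=\|c_k-c_{kl}\|_{L^4}$. For every $s$,

$$|\alpha_l(s)|\le\begin{cases}|s|\,\big(A_b+\sup_{|t|\le b}|\alpha_l'(t)|\big),&\beta\le b,\\[2pt] \sup_{|t|\le\beta}|\alpha_l(t)|+|s|A_\beta,&\beta>b.\end{cases}$$

In either case, Hölder's inequality gives

$$\|\alpha_l(c_k-c_{kl})\|_{L^{4/3}}\le C\{m(\beta)/N\}^{1/2}=o(b), \tag{16}$$

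uniformly in $v$.

*Step 2: pointwise expansions.* Apply (4) to the scalar feature $f_\psi^v=w\,\kappa_b(c_\psi+v-\psi)$. It depends on $P_0$, which the proof of (4) permits. By (13), its squared stability coefficient is at most $C\eta_n$.

The estimator (2) for $w\,\kappa_b(t-\psi)$, evaluated at $t=c_k+v$, equals the estimator (2) for $f^v_\psi$ plus $K^{-1}\sum_{l\ne k}\alpha_l(c_k-c_{kl})$. By (4) and (16), it therefore equals

$$P_0f_{\psi_k}^v+P_n\bar h^v+o(b)$$

in $L^{4/3}$, uniformly in $v$. Here $\bar h^v$ is the function $\bar h$ for the feature $f_\psi^v$. We have $\|P_n\bar h^v\|_{L^2}\le b$, and the smoothing bias is at most $Lb$. Consequently

$$\sup_v\|(G_{n,k}-G_k)(c_k+v)\|_{L^{4/3}}\le Cb,\qquad G\in\{F,M\}. \tag{17}$$

For $v=tb$ with $t$ fixed, $\mathrm E\,P_0(f_{\psi_k}^v-wI^*)^2\to0$, because $\psi^*(X)$ has no atom at $c_{\psi^*}$. By (9), $\bar h^v$ converges in $L^2(P_0)$ to the centered version of $wI^*$. Put $Z_F=n^{1/2}P_n(I^*-\phi^*)$ and $Z_M=n^{1/2}P_n\{Y(I^*-\rho)\}$. Using (C2) and the symmetry of $\kappa'$, we obtain

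$$n^{1/2}\{G_{n,k}(c_k+tb)-G_k(c_k)\}=p_Gt+Z_G+o_p(1). \tag{18}$$

*Step 3: inversion.* Define $Q_G(x)=n^{1/2}[q\{G_{n,k},G_k(c_k)+xb\}-c_k]$. Then

$$Q_G(x)=\int\Big(I\big[n^{1/2}\{G_{n,k}(c_k+tb)-G_k(c_k)\}<x\big]-I(t<0)\Big)dt,$$

where the integral runs over $t$ with $c_k+tb\in[0,1]$.

Let $T\ge\max(1,2L^2|x|)$. By (14), the integrand can be nonzero at $|t|>T$ only if $n^{1/2}|G_{n,k}-G_k|(c_k+tb)\ge|t|/(2L^2)$. By (17), this has probability at most $C|t|^{-4/3}$. The region $|t|>T$ thus contributes at most $CT^{-1/3}$ in $L^1$.

On $[-T,T]$, we may replace the first indicator by $I(p_Gt+Z_G<x)$ at a cost of $o(1)$ in $L^1$. Indeed, the set where $|p_Gt+Z_G-x|\le\epsilon$ has length $2\epsilon/p_G$, and elsewhere (18) and bounded convergence apply. Since $Z_G$ is tight, letting $T$ grow gives

$$Q_G(x)=(x-Z_G)/p_G+o_p(1). \tag{19}$$

Markov's inequality for the region $|t|>T$ also gives

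$$\mathrm{pr}\{|Q_M(z)|>2T\}\le CT^{-4/3},\qquad z=0,1,\quad T\ge2L^2. \tag{20}$$

In particular, (19) holds in $L^1$ for $Q_M(z)$.

*Step 4: composition.* Let $V=n^{1/2}\{\phi_{n,k}(z)-\phi_{0,k}\}$ and $V^*=Z_F+\lambda(z-Z_M)$. The map $q(F_{n,k},\cdot)$ is nondecreasing. So, whenever $\phi_{0,k}+xb\in[0,1]$,

$$V>x\ \Rightarrow\ Q_F(x)<Q_M(z),\qquad V<x\ \Rightarrow\ Q_F(x)\ge Q_M(z). \tag{21}$$

For fixed $x$ this proviso holds eventually, since $\phi_{0,k}\in[L^{-2},1-L^{-2}]$. By (19),

$$Q_F(x)-Q_M(z)=(x-V^*)/p_F+o_p(1).$$

Hence, for every $\epsilon>0$, the events $\{V>x,\ V^*<x-\epsilon\}$ and $\{V<x,\ V^*>x+\epsilon\}$ have vanishing probability. Tightness of $V^*$ and a finite grid of values of $x$ give $V-V^*=o_p(1)$, as in Ghosh (1971).

To average over a growing number of folds, we also need uniform integrability. Suppose $V>x>0$. Then $xb\le1-\phi_{0,k}\le L(1-c_k)$, so $[0,x/(2L)]$ lies in the range of integration for $Q_F$. By (C1) and (14), $Q_F(x)\ge x/(2L)-S_x$, where

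$$S_x=\int_{-\infty}^{x/(2L)}I\Big\{n^{1/2}|F_{n,k}-F_k|(c_k+tb)\ge\frac x2+\frac{\max(-t,0)}{L^2}\Big\}\,dt .$$

By (17), $\mathrm E\,S_x\le Cx^{-1/3}$. Together with (20) and (21), this gives, for $x\ge16L^3$,

$$\mathrm{pr}(V>x)\le\mathrm{pr}\{S_x>x/(4L)\}+\mathrm{pr}\{Q_M(z)>x/(4L)\}\le Cx^{-4/3}.$$

The same argument with $t$ reflected, using $xb\le\phi_{0,k}\le Lc_k$, bounds $\mathrm{pr}(V<-x)$. Thus $V$ is uniformly integrable. Since $V^*$ is bounded in $L^2$, it follows that $\mathrm E|V-V^*|\to0$. This expectation does not depend on $k$, and $V^*=\lambda z+n^{1/2}P_nD^*$. ∎
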